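# Parametric Inference with Perturbed Specializations

Claude

*Autonomous unpublished manuscript*

A graphical model explains its data by the most likely values of its hidden variables, and this explanation depends on the model parameters. Realistic models have too many parameters to vary at once, so one leaves $h$ of them free and specializes the others to estimated values. The space of free parameters then splits into regions, one for each explanation. How many regions are there? Does the worst case survive a small error in the estimates? How fast can the regions be listed?

For a polynomial of degree $n$ with a sum-product decomposition of size $kl$, Theorems 5.6 and 5.7 of [Mihaescu, 2005] use the bound $O(n^h)$ on the number of regions and compute them in time $O(kl\,n^{2h}+n^{h\lfloor (h+1)/2\rfloor})$. The oracle methods of [Dewey *et al.*, 2006] and [Emiris *et al.*, 2013] need only one optimization per vertex and facet of the output, but they do not lower the count $n^h$. If the Newton polytope has dimension $d>h$, the theorem of [Andrews, 1963] also gives the count $O(n^{d(d-1)/(d+1)})$ [Pachter and Sturmfels, 2004]. This is below $n^h$ only when $d=h+1$.

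We show that for typical specialized values the exponent is always smaller than $h$, and we find its exact value. Put $r=d-h$, and perturb the logarithms of the specialized values by uniform noise of width $\sigma\le1$. The largest possible expected number of regions, over all polynomials, has order

$$M=\frac{n^h}{\bigl(1+n\sigma^{(r-1)/2}\bigr)^{\gamma}},\qquad \gamma=\min\left\{\frac{h}{d+1},\ \frac{2h}{(h+1)(r+1)}\right\}.\tag{1}$$

Our upper and lower bounds match up to a constant, except when $\{h,r\}=\{2,3\}$, where a logarithmic factor separates them. The two earlier counts are the extreme cases of (1): Andrews' bound is the case $r=1$, and $n^h$ is the limit $\sigma\to0$ for $r\ge2$. The second term of the minimum takes over when $(h-1)(r-1)>2$.

Section 1 fixes the setting. We prove the upper bound in Section 2 and the lower bound in Section 3. In Section 4 we compute the whole decomposition in expected time $O(kl\,M\log n)$, with one more logarithm in the two exceptional cases, and in time $O(kl\,n^h\log n)$ for every specialization.

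## 1 Specializations and regular subdivisions

Let $f$ be a polynomial with positive coefficients, of degree at most $n$ in $D$ variables, where $n\ge2$. All implied constants depend only on $D$. We write exponent vectors as $(x,y)\in\mathbb Z^h\times\mathbb Z^{D-h}$, where $x$ belongs to the $h\ge1$ free variables. Let $P=\mathrm{NP}(f)$ be the Newton polytope and let $d=\dim P$.

We assume that the projection $P_x\subset\mathbb R^h$ has dimension $h$. Otherwise the exponent of some free variable is an affine function of the other free exponents, and we can drop that variable without changing the number of regions. We also assume $r=d-h\ge1$, since for $r=0$ the specialization only translates the regions.

Let $w$ and $b$ be the negative logarithms of the free and the specialized parameters. An explanation minimizes $w\cdot x+b\cdot y$ over $P$. The function

$$g_b(x)=\min\{b\cdot y:(x,y)\in P\}$$

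is convex and piecewise linear on $P_x$. Its domains of linearity are the *cells* of a regular subdivision $\mathcal S_b$, which is dual to the decomposition of $w$-space into regions. In particular, the number $V(b)$ of regions is the number of vertices of $\mathcal S_b$. Multiplying $b$ by a positive number does not change $\mathcal S_b$.

A *flag* is a chain $F_0\subset\dots\subset F_h$ of faces with $\dim F_i=i$. Let $\Phi(b)$ be the number of flags of $\mathcal S_b$. It bounds the number of faces of each dimension, and hence $V(b)$.

Our model of noise follows the smoothed analysis of [Spielman and Teng, 2004]. An adversary chooses $f$ and a point $c\in[-1,1]^{D-h}$. Then $b$ is drawn uniformly from $c+[0,\sigma]^{D-h}$, where $0<\sigma\le1$. We call $b$ a *$\sigma$-perturbation* of $c$. Throughout,

$$L=n\sigma^{(r-1)/2},\qquad \eta=\begin{cases}\log(2+L)&\text{if }\{h,r\}=\{2,3\},\\ 1&\text{otherwise.}\end{cases}$$

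### 1.1 A few small examples

The alignment models with gap penalties in [Dewey *et al.*, 2006] have $d=3,4,5$. For constant $\sigma$, the upper bounds on the number of regions compare as follows.

| $d$ | $h$ | earlier bound | new bound, in expectation |
|---|---|---|---|
| 3 | 1 | $n$ | $n^{3/4}$ |
| 4 | 2 | $n^2$ | $n^{8/5}$ |
| 5 | 2 | $n^2$ | $n^{5/3}\log n$ |
| 6 | 3 | $n^3$ | $n^{21/8}$ |

In the last row the second term of $\gamma$ applies. The natural extrapolation $n^{hd/(d+1)}=n^{18/7}$ of Andrews' bound is false there.

## 2 The number of explanations

We use the following extension of Andrews' theorem to flags [Konyagin and Sevastyanov, 1984; Bárány and Larman, 1998]. It is trivial for $h=1$.

**Theorem 1** *An $h$-dimensional lattice polytope in $\mathbb R^h$ of volume $\nu$ has $O(\nu^{\theta})$ flags, where $\theta=(h-1)/(h+1)$.*

Since $\nu\ge1/h!$, the number of flags is also $O(\nu)$. The cells of $\mathcal S_b$ are lattice polytopes of total volume at most $n^h$, so

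$$\Phi(b)=O(n^h)\quad\text{for every }b.\tag{2}$$

To do better, we attach a rational slope matrix to each cell and answer three questions.

(i) How large can the slopes be on average?

(ii) How many slopes have both small size and small denominator?

(iii) What results from balancing these two estimates?

The plan descends from the count of short and long edges of alignment polygons in [Gusfield *et al.*, 1994]. The closest average-case result we know is that of [Black and Criado, 2024]. They compare perimeter with edge length to show that a uniformly random planar shadow of a lattice polytope in $[0,n]^d$ has $O(dn)$ vertices in expectation.

### 2.1 Reduction to the true dimension

**Lemma 2** *It suffices to prove $\mathbb E\,\Phi(b)=O(\eta M)$ under the following hypotheses. The lattice polytope $P$ lies in $[0,n]^{h+r}$. There is a symmetric $r\times r$ matrix $W$ with eigenvalues in $(0,1]$ and $L=n\sqrt{\det W}$. The vector $b$ always satisfies $|W^{-1}b|=O(1)$, and has density $O(1/\det W)$.*

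*Proof* The vectors $y$ for which $(0,y)$ is parallel to the affine span of $P$ form a space of dimension $r$. Take a basis, and choose $r$ coordinates $y'$ on which it has a minor of largest absolute value. On $P$, the remaining coordinates satisfy $y''=Gy'+(\text{an affine function of }x)$. By Cramer's rule, the entries of $G$ lie in $[-1,1]$.

Adding an affine function to $g_b$ does not change $\mathcal S_b$. We may therefore project $P$ to the coordinates $(x,y')$ and replace $b$ by $b'+G^Tb''$. Conditioned on $b''$, the new vector is uniform in a cube $c+[0,\sigma]^r$ with $|c|_\infty\le2D$. Rescale so that $\max(|c|_\infty,\sigma)=1$. This decreases $\sigma$ by at most a constant factor, so it increases $\eta M$ by at most a constant factor.

Now multiply $b$ by an independent number $\lambda$, uniform in $[1,2]$. The density of the product at $\beta$ is at most $\sigma^{-r}$ times the measure of those $\lambda$ for which $\beta/\lambda$ lies in the cube. That measure is $O(\sigma)$. This is trivial for $\sigma\ge1/2$. Otherwise some $|c_i|=1$, so $|\beta_i|\ge1/2$ and $1/\lambda$ is confined to an interval of length $2\sigma$.

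Finally, let $W$ have eigenvalue $1$ on a line through $0$ and $c$, and eigenvalue $\sigma$ on its orthogonal complement. $\square$

We assume these hypotheses until Theorem 5.

### 2.2 The average size of a slope

Consider the $h$-dimensional faces $F$ of $P$ that project injectively to $\mathbb R^h$, and write $F_x$ for the projection. Such a face spans an affine space $y=A_Fx+\text{const}$. Its *slope* $A_F$ is a rational $r\times h$ matrix.

A cell on which $g_b$ has gradient $-w$ is the projection of the face of $P$ that minimizes $(w,b)$. If this face has dimension greater than $h$, then $b$ is orthogonal to a nonzero rational vector, which has probability zero. So almost surely every cell comes from a face $F$ as above, with $w=-A_F^Tb$. For a given $b$, different cells have different gradients and therefore different slopes.

For $R=1,2,4,\dots$, say that a cell has *class* $R$ if $R$ is the least of these numbers with $|w|_\infty\le R$. Fix $R$, and let $p_F$ be the probability that $F$ gives a cell of class $R$. We measure the size of a slope by

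$$J(A)=\det(I+\Gamma AA^T\Gamma),\qquad \Gamma=(W/R)^{1/2}.$$

The second estimate below is an anisotropic form of the classical argument behind Steiner's formula for parallel bodies.

**Lemma 3** *We have*

$$\sum_Fp_F\operatorname{vol}(F_x)=O(n^h/R),\qquad \sum_Fp_F\operatorname{vol}(F_x)\,J(A_F)=O(n^h).$$

*Proof* The function $g_b$ is convex and $|g_b|=O(n)$. Its total variation along any line is thus $O(n)$, which gives $\int_{P_x}|\partial_ig_b|=O(n^h)$ for each $i$. For $R\ge2$, a cell of class $R$ has $|\nabla g_b|_\infty>R/2$, and the first estimate follows. For $R=1$ it is trivial.

Let $U_F$ be the set of $b$ in the support of the distribution for which $F$ gives a cell of class $R$. Then $p_F=O(\operatorname{vol}(U_F)/\det W)$. Let $H$ be the positive definite matrix $\operatorname{diag}(R^{-1}I_h,\,W^{-1})$. For $(x,b)\in F_x\times U_F$, let $z$ be the point of $F$ over $x$, let $\xi=(-A_F^Tb,\,b)$, and put

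$$\Psi_F(x,b)=z-nH\xi.$$

This map is affine, and its Jacobian has absolute value

$$\left|\det\begin{pmatrix}I&(n/R)A_F^T\\ A_F&-nW^{-1}\end{pmatrix}\right|=n^r\det\!\left(W^{-1}+\frac{A_FA_F^T}{R}\right)=\frac{n^rJ(A_F)}{\det W}.$$

The images of different faces are disjoint. Indeed, if $z-nH\xi=z'-nH\xi'$, then

$$n\,(\xi-\xi')\cdot H(\xi-\xi')=(\xi-\xi')\cdot(z-z')\le0,$$

because $z$ minimizes $\xi$ and $z'$ minimizes $\xi'$ over $P$. Hence $\xi=\xi'$, and $\xi$ determines the face.

Since $|H\xi|=O(1)$, all the images lie in a ball of radius $O(n)$ in $\mathbb R^{h+r}$. Adding their volumes and dividing by $n^r$ gives the second estimate. $\square$

### 2.3 Counting slopes

For a rational $r\times h$ matrix $A$, let $\Lambda(A)=\{x\in\mathbb Z^h:Ax\in\mathbb Z^r\}$, and let $q(A)$ be the index of this lattice in $\mathbb Z^h$. Define the *height* of $A$ by

$$\operatorname{ht}(A)=q(A)\bigl(1+J(A)/R\bigr)\ge1.$$

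The next lemma is a weighted analogue of the count of rational subspaces in [Schmidt, 1968]. We need it uniformly in $R$ and $W$.

**Lemma 4** *The number of rational matrices of height at most $T$ is $O(T^dY)$, where $Y=R^{(d-1)/2}(\det\Gamma)^{-h}$.*

*Proof* We first show that

$$\operatorname{vol}\{Z\in\mathbb R^{r\times h}:\det(I+ZZ^T)\le U\}=O\bigl(U^{(d-1)/2}\bigr).\tag{3}$$

Let $s_1\ge\dots\ge s_m$ be the singular values of $Z$, where $m=\min(h,r)$. By the standard Jacobian of the singular value decomposition, Lebesgue measure induces on them a constant multiple of the density

$$\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{|r-h|}\le\prod_is_i^{d-2i}.$$

The constraint implies $s_1^2\le U/\prod_{i\ge2}(1+s_i^2)$. Integrating over $s_1$ leaves $O(U^{(d-1)/2})$ times the product of the integrals $\int_0^\infty s^{d-2i}(1+s^2)^{-(d-1)/2}\,ds$ for $2\le i\le m$. These converge, which proves (3).

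Now fix a lattice $\Lambda$ of index $q\le T$. A matrix with $\Lambda(A)=\Lambda$ has its rows in the dual lattice, so it lies in one of $q^r$ cosets of $\mathbb Z^{r\times h}$. If its height is at most $T$, then $J(A)\le RT/q$.

Since $\|\Gamma\|\le1$, changing each entry of $A$ by at most $1$ changes the singular values of $\Gamma A$ by $O(1)$. It therefore changes $J(A)$ by a bounded factor. Within one coset, the unit cubes centered at our matrices have disjoint interiors and lie in a set $\{J\le O(RT/q)\}$. By (3) with $Z=\Gamma A$, the lattice $\Lambda$ accounts for

$$O\bigl(q^r(T/q)^{(d-1)/2}\,Y\bigr)$$

matrices.

By the Hermite normal form, the number of sublattices of $\mathbb Z^h$ of index at most $Q$ is

$$\sum_{e_1\cdots e_h\le Q}\ \prod_ie_i^{\,i-1}\ \le\ Q^h\prod_{i<h}\sum_{e\ge1}e^{\,i-1-h}=O(Q^h).$$

The indices in $(Q/2,Q]$ thus contribute $O(Q^{(d+1)/2}T^{(d-1)/2}Y)$. Summing over the powers of two $Q\le2T$ completes the proof. $\square$

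### 2.4 Balancing the estimates

The vertices of $F_x$ lie in a translate of $\Lambda(A_F)$. Put $\nu_F=\operatorname{vol}(F_x)/q(A_F)$. Theorem 1, applied to this lattice, shows that $F_x$ has $O(\nu_F^\theta)$ flags, and also $O(\nu_F)$ flags. With $X=n^h/R$, Lemma 3 gives

$$\sum_Fp_F\,\nu_F\operatorname{ht}(A_F)=O(X).$$

Consider the faces whose slope has height in $[T,2T)$, where $T=1,2,4,\dots$. For these faces, $\sum p_F\nu_F=O(X/T)$. Each slope occurs at most once for a given $b$, so Lemma 4 gives $\sum p_F=O(T^dY)$. By Hölder's inequality, their contribution to $\mathbb E\,\Phi(b)$ is

$$O\Bigl(\min\bigl\{(T^dY)^{1-\theta}(X/T)^\theta,\ X/T\bigr\}\Bigr).$$

The first term grows geometrically along our values of $T$, because $d(1-\theta)>\theta$. The second decays geometrically, and the two agree at $T^{d+1}=X/Y$. The sum over $T$ is therefore $O((X^dY)^{1/(d+1)})$. It is also $O(X)$, since $T\ge1$.

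We have $\det\Gamma=(L/n)R^{-r/2}$, so $X^dY=n^{h(d+1)}L^{-h}R^{(hr-d-1)/2}$. Summing over the classes,

$$\mathbb E\,\Phi(b)=O\Bigl(n^h\sum_{R=1,2,4,\dots}\min\bigl\{R^{-1},\ L^{-h/(d+1)}R^{\kappa}\bigr\}\Bigr),\qquad\kappa=\frac{hr-d-1}{2(d+1)}.$$

The sum is at most $2$, which settles the case $L\le1$. Suppose $L>1$. Since $hr+d+1=(h+1)(r+1)$, the two terms of the minimum agree at

$$R_0=L^{2h/((h+1)(r+1))}.$$

If $\kappa<0$, the sum is $O(L^{-h/(d+1)})$. If $\kappa>0$, it is $O(1/R_0)$. The case $\kappa=0$ means $(h-1)(r-1)=2$, and then the sum is $O(L^{-h/(d+1)}\log(2+L))$. In each case it is $O(\eta L^{-\gamma})$. With Lemma 2, this proves our upper bound.

**Theorem 5** *Let $f$ have degree at most $n$, with $h$ free variables and $\dim\mathrm{NP}(f)=h+r$ as in Section 1. For every $c\in[-1,1]^{D-h}$ and $0<\sigma\le1$, a $\sigma$-perturbation $b$ of $c$ satisfies*

$$\mathbb E\,V(b)\le\mathbb E\,\Phi(b)=O(\eta M).$$

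## 3 Polynomials with many explanations

We give one construction for each term of $\gamma$, both with $D=d$. As in the study of the integer hull of a ball in [Bárány and Larman, 1998], we find lattice points in thin caps through Khinchine's *flatness theorem*. It says that for each $m$ there is a constant $\omega$ such that every convex body $B\subset\mathbb R^m$ without integer points has $\max_B z\cdot v-\min_B z\cdot v\le\omega$ for some nonzero $z\in\mathbb Z^m$; see [Kannan and Lovász, 1988].

### 3.1 Lattice points in thin caps

Until Section 3.4 we assume $L\ge L_0$, a large constant. When $r=1$, all positive $b$ give the same subdivision, so in that case we may take $\sigma=1$.

Choose $c$ uniformly in $[1/4,1/2]^r$, let $b$ be a $\sigma$-perturbation of $c$, and put $u=b/|b|$. Over both random choices, $u$ has bounded density on the unit sphere. Moreover, $\bigl|u-c/|c|\bigr|\le8\sigma$. Write $y^\perp=y-(u\cdot y)u$.

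**Lemma 6** *Let $j\in\{0,h\}$, and let $w$ be uniform in $[0,1/h]^j$ and independent of $u$. For a sufficiently large constant $K$, put*

$$s=KL^{1/(j+r+1)},\qquad t=s^2/n.$$

*With probability at least $1/2$, every translate of*

$$B=\{(x,y)\in\mathbb R^j\times\mathbb R^r:\ |x|\le s,\ \ |y^\perp|\le s/\sqrt\sigma,\ \ |w\cdot x+u\cdot y|\le t\}$$

*contains an integer point.*

*Proof* For an integer vector $z=(z_1,z_2)$ put $\lambda=u\cdot z_2$. The width of $B$ along $z$ is

$$2\Bigl(s\,|z_1-\lambda w|+\frac{s}{\sqrt\sigma}\,|z_2^\perp|+t\,|\lambda|\Bigr).$$

If the conclusion fails, this is at most $\omega$ for some $z\ne0$. We may assume $s>\omega$. Then $z_2\ne0$ and $|z_2^\perp|\le1/2$. It follows that $|\lambda|\ge|z_2|/2\ge1/2$, and hence $|z_2|\le\omega/t$.

For fixed $z_2$, the condition $|z_2^\perp|\le\omega\sqrt\sigma/s$ has probability $O\bigl((\sqrt\sigma/(s|z_2|))^{r-1}\bigr)$. Given $u$ with $|\lambda|\ge1/2$, the probability that $\lambda w$ lies within $\omega/s$ of $\mathbb Z^j$ is $O(s^{-j})$. The sum of $|z_2|^{1-r}$ over $0<|z_2|\le\omega/t$ is $O(1/t)$. So the failure probability is

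$$O\bigl(\sigma^{(r-1)/2}s^{1-r-j}/t\bigr)=O\bigl(L/s^{j+r+1}\bigr)=O\bigl(K^{-(j+r+1)}\bigr).\qquad\square$$

Call an outcome *good* if the conclusion holds. Since $n\sqrt\sigma\ge L\ge L_0$, we may assume $t\le s\le s/\sqrt\sigma\le n/100$. Put $\rho=n/\sigma$ and

$$\mathcal Y=\bigl\{y\in\mathbb Z^r:\ \bigl|\,y+\rho\,c/|c|\,\bigr|\le10n\bigr\}.$$

If an integer vector $y$ satisfies $|u\cdot y+\rho|\le3n/4$ and $|y^\perp|\le s/\sqrt\sigma$, then

$$y\in\mathcal Y\qquad\text{and}\qquad|y|\le-u\cdot y+2t.\tag{4}$$

The first claim is the triangle inequality. For the second, put $\alpha=-u\cdot y\ge\rho/4$ and use $|y|\le\alpha+|y^\perp|^2/(2\alpha)$.

### 3.2 The first exponent

Take $j=h$, and let the set of exponent vectors be

$$\mathcal A=\{(x,y)\in\mathbb Z^h\times\mathcal Y:\ |x|\le2n,\ \ |y|+|x|^2/(2n)\le\rho\}.$$

Put $m(w)=-\rho-n|w|^2/2$. Every point of $\mathcal A$ satisfies

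$$w\cdot x+u\cdot y\ge m(w)+\frac{|x+nw|^2}{2n}.\tag{5}$$

For a good outcome, there is an integer point with

$$|x+nw|\le s,\qquad|y^\perp|\le s/\sqrt\sigma,\qquad 3t\le w\cdot x+u\cdot y-m(w)\le5t.$$

Since $|w|\le1$, it has $|u\cdot y+\rho|\le n/2+s+5t\le3n/4$. By (4),

$$|y|+\frac{|x|^2}{2n}\le w\cdot x-m(w)-t+\frac{|x|^2}{2n}=\rho-t+\frac{|x+nw|^2}{2n}\le\rho,$$

so the point belongs to $\mathcal A$. By (5), every minimizer of $(w,u)$ over $\mathcal A$ then has $|x+nw|^2\le10s^2$.

Thus, for given $c$ and $b$, the good values of $w$ are covered by the $V(b)$ balls of radius $4s/n$ centered at the points $-x/n$, where $x$ is a vertex of $\mathcal S_b$. Taking volumes and expectations gives

$$\mathbb E\,V(b)=\Omega\bigl((n/s)^h\bigr)=\Omega\bigl(n^hL^{-h/(d+1)}\bigr).\tag{6}$$

### 3.3 The second exponent

This construction is needed only for $h\ge2$. Section 2.4 suggests where to look: the extra regions should come from steep cells in a thin boundary layer of $P_x$.

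Take $j=0$, so that $s=KL^{1/(r+1)}$. Put $R=K's^{2h/(h+1)}$ for a large constant $K'$. For a shift $\tau\in[0,1]^h$, define

$$\chi(x)=R\left(\frac{|x-\tau|^2}{n^2}-1\right),\qquad g(x)=\frac n8\bigl(1+\chi(x)\bigr)^2,$$

and let

$$\mathcal X=\{x\in\mathbb Z^h:0\le\chi(x)\le1\},\qquad \mathcal A=\{(x,y)\in\mathcal X\times\mathcal Y:|y|\le\rho-g(x)\}.$$

Suppose the outcome is good. For each $x\in\mathcal X$ there is an integer vector $y$ with $|y^\perp|\le s/\sqrt\sigma$ and $2t\le u\cdot y+\rho-g(x)\le4t$. Since $0\le g(x)\le n/2$, (4) shows that $(x,y)\in\mathcal A$. Hence

$$g(x)-\rho\ \le\ \min\{u\cdot y:(x,y)\in\mathcal A\}\ \le\ g(x)-\rho+4t.\tag{7}$$

Call $x\in\mathcal X$ *isolated* if $g(x')-g(x)-\nabla g(x)\cdot(x'-x)>4t$ for every other $x'\in\mathcal X$. By (7), all minimizers of $(-\nabla g(x),u)$ over $\mathcal A$ then lie over $x$. So for a good outcome every isolated point is a vertex of $\mathcal S_b$.

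It remains to count isolated points. For $x'=x+z$, direct expansion gives

$$g(x')-g(x)-\nabla g(x)\cdot z=\frac n8\left[\bigl(\chi(x')-\chi(x)\bigr)^2+2\bigl(1+\chi(x)\bigr)\frac{R|z|^2}{n^2}\right].$$

If $x$ is not isolated, then $v=x-\tau$ and some nonzero $z\in\mathbb Z^h$ therefore satisfy

$$|z|\le4s/\sqrt R,\qquad\bigl|2v\cdot z+|z|^2\bigr|\le6sn/R.\tag{8}$$

Averaging over $\tau$ turns counts of points $x$ into volumes of vectors $v$ in the shell $n^2\le|v|^2\le n^2(1+1/R)$. This shell has volume $\Theta(n^h/R)$.

Fix $z$ and $|v|$. Condition (8) confines the cosine of the angle between $v$ and $z$ to an interval of length $O(s/(R|z|))$, centered in $[-1/4,1/4]$. The cosine for a uniformly random direction has bounded density on $[-1/2,1/2]$. So the fraction of directions that satisfy (8) is $O(s/(R|z|))$. Summing over $z$ and using $h\ge2$, the fraction of the shell that is lost is

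$$O\left(\frac sR\Bigl(\frac s{\sqrt R}\Bigr)^{h-1}\right)=O\bigl(K'^{-(h+1)/2}\bigr).$$

This is at most $1/2$ for large $K'$. Some $\tau$ thus gives $\Omega(n^h/R)$ isolated points, and for this $\tau$,

$$\mathbb E\,V(b)=\Omega(n^h/R)=\Omega\bigl(n^hL^{-2h/((h+1)(r+1))}\bigr).\tag{9}$$

### 3.4 From point sets to polynomials

The expectations in (6) and (9) include the choice of $c$. We fix a value of $c$ that does at least as well as the average. The better of the two bounds is $\Omega(M)$.

Now suppose $L<L_0$. If $n$ is bounded, there is nothing to prove. Otherwise $r\ge2$, and we let $\sigma'$ be the least integer multiple of $\sigma$ with $n\sigma'^{(r-1)/2}\ge L_0$. Then $n\sigma'^{(r-1)/2}=O(1)$, and $\sigma'\le1/2$ for large $n$. By (6), some point set has average $V(b)=\Omega(n^h)$ over a cube of side $\sigma'$. Split this cube into cubes of side $\sigma$, and keep one with the largest average.

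In all cases $\mathcal A$ has diameter $O(n)$. Translate it into the nonnegative orthant and add up the corresponding monomials. Then multiply by $1+p_1+\dots+p_d$, where the $p_i$ are the variables. This makes the Newton polytope full dimensional and can only refine the decomposition into regions. The degree is $O(n)$, and scaling $n$ by a constant changes $M$ by a bounded factor. We arrive at the matching lower bound.

**Theorem 7** *For all $h,r\ge1$, $n\ge2$ and $0<\sigma\le1$, there are a polynomial of degree at most $n$ in $h+r$ variables, with full-dimensional Newton polytope, and a point $c\in[0,1]^r$, such that a $\sigma$-perturbation $b$ of $c$ satisfies $\mathbb E\,V(b)=\Omega(M)$.*

In particular, for $r\ge2$ some specializations have $\Omega(n^h)$ regions. No exponent below $h$ is possible without an assumption on $b$.

## 4 Algorithm complexity

It remains to compute $\mathcal S_b$ in time nearly proportional to its size. As in [Dewey *et al.*, 2006], we use the tropical sum-product algorithm as an oracle. We combine it with gift wrapping [Chand and Kapur, 1970] and with the analysis of Newton's method in [Radzik, 1992], which uses a lemma of Goemans. These tools are classical, and the new exponent in the running time comes from Theorem 5. Arithmetic operations and comparisons on real numbers have unit cost.

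Suppose $f$ is built from monomials in $k$ steps, each with at most $l$ additions and $l$ multiplications. The factors need not be monomials. Given a bounded list of linear functionals, we can find an exponent vector that minimizes them lexicographically in time $O(kl)$. We keep the better vector at each sum and add the vectors at each product, breaking ties by the coordinates. We call this an *evaluation*.

### 4.1 Rotating a supporting hyperplane

**Lemma 8** *Let $G$ be the set of exponent vectors that lexicographically minimize a given bounded list of functionals. Let $\psi$ be an affine function that is positive somewhere on $G$. Let $\varphi(v)=(1,b)\cdot z(v)$ be nonnegative on $G$, where $z$ is an affine map. Assume that $\psi$ and $z$ have rational coefficients of $O(\log n)$ bits. Then $O(\log n)$ evaluations find*

$$\mu=\min\{\varphi(v)/\psi(v):v\in G,\ \psi(v)>0\}$$

*together with a minimizer, and $\varphi-\mu\psi\ge0$ on $G$.*

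*Proof* Let $v_0$ maximize $\psi$ on $G$. Given $v_j$ with $\psi_j=\psi(v_j)>0$, put $\mu_j=\varphi(v_j)/\psi_j$. Let $v_{j+1}$ minimize $\varphi-\mu_j\psi$ on $G$, with value $-\delta_j\le0$. If $\delta_j=0$ we are done. Otherwise $\psi_{j+1}>0$ and $\mu_{j+1}=\mu_j-\delta_j/\psi_{j+1}$.

If also $\delta_{j+1}>0$, then evaluating $\varphi-\mu_j\psi$ at $v_{j+2}$ gives

$$\frac{\delta_{j+1}}{\delta_j}+\frac{\psi_{j+2}}{\psi_{j+1}}\le1.$$

The numbers $e_j=\delta_j\psi_{j+1}$ therefore satisfy $e_{j+1}\le e_j/4$.

Each $e_j$ equals $(1,b)\cdot z_j$ for a rational vector $z_j$ of $O(\log n)$ bits. If $e_0,\dots,e_m$ are positive, then the system

$$\beta\cdot z_j\ge4\,\beta\cdot z_{j+1}\quad(j<m),\qquad\beta\cdot z_m=1$$

is feasible. It has at most $D+1$ unknowns, so by Cramer's rule it has a solution with entries of size $n^{O(1)}$. For that solution, $4^m\le\beta\cdot z_0=n^{O(1)}$. $\square$

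### 4.2 Walking through the flags

For a flag $F_0\subset\dots\subset F_h$ of $\mathcal S_b$, let $G_i$ be the set of exponent vectors $(x,y)$ with $x\in F_i$ and $b\cdot y=g_b(x)$. We represent the flag by vectors $v_i=(x_i,y_i)\in G_i$ with $x_i\notin F_{i-1}$, where $F_{-1}=\emptyset$. Let $\lambda_0(x),\dots,\lambda_h(x)$ be the barycentric coordinates with respect to $x_0,\dots,x_h$, and put

$$\lambda_{h+1}(x,y)=b\cdot y-\sum_{i=0}^h\lambda_i(x)\,b\cdot y_i.$$

Then $G_i$ is the set of lexicographic minimizers of $(\lambda_{h+1},\dots,\lambda_{i+1})$. The flag determines $\lambda_i$ on $F_i$ up to a positive factor. Replacing each $v_i$ by the lexicographically first maximizer of $\lambda_i$ on $G_i$ therefore gives a canonical representation, at the cost of $O(1)$ evaluations.

For $i<h$, exactly one other flag differs from ours only in $F_i$. On $F_{i+1}$ we have $\lambda_{i+1}\ge0$, and $\lambda_i\ge0$ wherever $\lambda_{i+1}=0$. The two $i$-faces between $F_{i-1}$ and $F_{i+1}$ correspond to the extreme rays of the planar cone generated by the values of $(\lambda_i,\lambda_{i+1})$. So a minimizer $v$ of $\lambda_i/\lambda_{i+1}$ among the points of $G_{i+1}$ with $\lambda_{i+1}>0$ lies over the other face. Lemma 8 finds it, with $\psi=\lambda_{i+1}$ and $\varphi=\lambda_i+n^C\lambda_{i+1}$ for a large constant $C$. We obtain the new flag by replacing $(v_i,v_{i+1})$ with $(v,v_i)$.

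For $i=h$, one evaluation tests whether $\lambda_h\ge0$ on $P$. If so, $F_{h-1}$ lies on the boundary of $P_x$. If not, we apply Lemma 8 to all exponent vectors, with $\varphi=\lambda_{h+1}$ and $\psi=-\lambda_h$. Replacing $v_h$ by the minimizer gives the flag in the adjacent cell.

To find a first cell, start with $\varphi=b\cdot y-\min_P b\cdot y$ and one exponent vector at which it vanishes. Choose a nonzero affine function $\psi(x)$ that vanishes at the points found so far, with its sign chosen to make it positive somewhere on $P$. Apply Lemma 8, record the minimizer, and replace $\varphi$ by $\varphi-\mu\psi$. After $h$ rounds, the zeros of $\varphi$ project onto a cell.

The same procedure inside $G_i$ finds a facet of a known face $F_i$. We start from a coordinate of $x$ that is nonconstant on $F_i$, minus its minimum there. We choose each $\psi$ not proportional to $\varphi$ on $F_i$, and stop at $i$ points. A first flag thus takes a bounded number of rounds, so all rational coefficients keep $O(\log n)$ bits.

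The moves above connect all flags, because the flags of each cell are connected and the cells are connected through their facets. We search this graph, storing canonical representations in a balanced tree. Each flag costs $O(kl\log n)$ time. The flags and their adjacencies give all faces of $\mathcal S_b$ with their incidences. Each vertex comes with an explanation, and its edges give the inequalities of its region. Combining this with (2) and Theorem 5 gives our running time.

**Theorem 9** *Let $f$ be as in Section 1, with a sum-product decomposition into $k$ steps of at most $l$ additions and $l$ multiplications. For every specialization $b$, a deterministic algorithm computes all regions, with an explanation for each, in time*

$$O\bigl(kl\,\Phi(b)\log n\bigr)=O\bigl(kl\,n^h\log n\bigr).$$

*If $b$ is a $\sigma$-perturbation of any $c\in[-1,1]^{D-h}$, the expected running time is*

$$O\!\left(\frac{\eta\,kl\,n^h\log n}{\bigl(1+n\sigma^{(r-1)/2}\bigr)^{\gamma}}\right).$$

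The result can also be stated directly for the specialized probabilities.

**Corollary 10** *Suppose the specialized probabilities have a joint density on $(0,1)^{D-h}$ that is at most $\Delta$. Then the expected number of regions is $O(\Delta\,\eta\,n^{h-\gamma})$ and the expected running time is $O(\Delta\,\eta\,kl\,n^{h-\gamma}\log n)$, where $\eta$ is taken at $\sigma=1$.*

*Proof* It suffices to treat the uniform density. The coordinates of $b$ are then independent exponentials, so $b/|b|_1$ is uniform on the standard simplex. For $b$ uniform in $[0,1]^{D-h}$, the density of $b/|b|_1$ on that simplex is bounded below by a positive constant. Since $\Phi(b)$ depends only on the direction of $b$, the claim follows from Theorems 5 and 9 with $c=0$ and $\sigma=1$. $\square$

**Conclusions:** With $h$ free parameters, the bound of $n^h$ explanations is attained only for exceptional values of the specialized parameters. For every polynomial and typical values, the exponent drops to at most $h-\gamma$, and the running time drops with it. This exponent and the dependence on the size of the perturbation are both sharp, apart from one logarithm when $\{h,r\}=\{2,3\}$. The lower bound concerns the number of regions for general polynomials of degree $n$. It does not show that the factor $kl$ is necessary, and a particular model may have fewer explanations.
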